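\documentclass[preprint,12pt]{elsarticle}

\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{thm:main}}

\newcommand{\U}{\mathcal{U}}
\newcommand{\CON}{\mathit{CON}}
\newcommand{\leftsideproof}{\noindent\fbox{\scriptsize $\Leftarrow$}\ \ }
\newcommand{\rightsideproof}{\noindent\fbox{\scriptsize $\Rightarrow$}\ \ }

\begin{document}

\begin{frontmatter}
\title{Contracting preference relations:\\ a short proof of the stratified construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mindolin and Chomicki showed how to discard a stratifiable set of edges from a finite or infinite strict partial order, so that a strict partial order remains and the set of all removed edges is minimal under inclusion. Here we give a simpler proof that their construction is correct. The constructed set satisfies an equation in which no strata occur. Under this equation, every failure of transitivity produces another one further down the order. This descent needs no case analysis. It assumes only that there is no infinite descending chain among the end nodes of the edges to be discarded. We also give short proofs of their minimality test and, for relations defined by equality and rational-order constraints, of their test for finite stratifiability.
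\end{abstract}
\end{frontmatter}

\section{Introduction}

In the binary relation framework \cite{Cho03}, the preferences of a user form a strict partial order $\succ$. Suppose that the user withdraws a set $\CON$ of them. What is left is usually not transitive, so further preferences have to go. The problem of \emph{minimal contraction} is to restore transitivity without removing anything needlessly. It is complicated by the fact that one removal can make another unnecessary.

\begin{example}\label{ex:intro}
A traveller ranks four hotels as $a \succ b \succ c \succ d$, and then withdraws the preferences $ac$ and $bd$. If $cd$ is kept, then $bc$ must go, since together they imply $bd$. Once $bc$ is gone, $ab$ no longer helps to derive $ac$, so it may stay. The remaining preferences are $ab$, $ad$, and $cd$.
\end{example}

Mindolin and Chomicki \cite{MC09} split $\CON$ into \emph{strata} and treat one stratum at a time. Their central result \cite[Theorem 2]{MC09} is that this construction gives a minimal contraction whenever $\CON$ is \emph{stratifiable}. Their two algorithms for minimal contraction, and their results on protected preferences and meet contraction, rest on it. Their proof shows by induction that every intermediate relation is transitive, with three cases in the inductive step, and then passes to the limit.

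We reason about the final relation instead. It obeys the rule seen in Example \ref{ex:intro}: \emph{an edge $xy$ is removed exactly when, for some $xv \in \CON$, the node $y$ equals $v$ or is still preferred to $v$}. By this rule, a failure of transitivity at $(x,y,z)$ forces one at $(y,z,v)$, where $v$ ends a $\CON$-edge. For stratifiable $\CON$, that cannot go on forever.

The contributions of the paper are the following. First, we prove the construction theorem in its full generality (Theorem \ref{thm:main}), using nothing beyond the definitions. Second, we show that the same rule defines a minimal contraction under the weaker assumption that $\CON$ is \emph{well-founded} (Proposition \ref{prop:wf}). Third, we give short proofs of the two tests that accompany the construction in \cite{MC09}: for minimality (Theorem \ref{thm:test}) and, for equality/rational-order formulas, for finite stratifiability (Theorem \ref{thm:finite}). The three theorems are due to Mindolin and Chomicki and are numbered as in \cite{MC09}. Their proofs here are independent of each other. Earlier work is discussed in Section \ref{sec:related}.

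\section{Basic Notions}

We follow the terminology of \cite{MC09}. Let $\U$ be any set. A pair $xy$ in a relation $R \subseteq \U \times \U$ is an \emph{$R$-edge}. An \emph{$R$-path} is a sequence of consecutive $R$-edges, and its \emph{length} is the number of edges. A \emph{preference relation} $\succ$ is a strict partial order (SPO) on $\U$, i.e., it is irreflexive and transitive. Its reflexive closure is denoted by $\succeq$.

\begin{definition}
A \emph{base contractor} of $\succ$ is any set $\CON \subseteq {\succ}$. A \emph{full contractor} of $\succ$ by $\CON$ is a set $P$ such that $\CON \subseteq P \subseteq {\succ}$ and $({\succ} - P)$ is an SPO. It is \emph{minimal} if none of its proper subsets is a full contractor of $\succ$ by $\CON$.
\end{definition}

For any $P \subseteq {\succ}$, we write
\[
x \succeq_P y \quad\mbox{for}\quad x \succeq y \,\wedge\, xy \notin P .
\]
This is the reflexive closure of $({\succ} - P)$. Thus $P$ is a full contractor if and only if $\CON \subseteq P$ and $\succeq_P$ is transitive.

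\begin{definition}
Let $K = \{v \mid \exists x\,.\ xv \in \CON\}$. Let $L_i$ be the set of those $v \in K$ for which the longest $\succ$-path starting at $v$ and staying in $K$ has length $i$. The $\CON$-edges ending in $L_i$ form \emph{stratum} $i$. The base contractor $\CON$ is
\begin{itemize}
\item \emph{finitely stratifiable} if the $\succ$-paths in $K$ have bounded length;
\item \emph{stratifiable} if $K = L_0 \cup L_1 \cup \cdots$;
\item \emph{well-founded} if $K$ contains no infinite path $v_1 \succ v_2 \succ \cdots$.
\end{itemize}
\end{definition}

If $v \in L_i$, $w \in L_j$, and $v \succ w$, then $j < i$. In particular, every stratifiable base contractor is well-founded.

\section{Minimality of a full contractor}

We begin with the minimality test. The construction theorem does not depend on it, so the reader may go directly to Section \ref{sec:main}. A \emph{$\CON$-detour} is a $\succ$-path from $u$ to $v$, where $uv \in \CON$.

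\begin{theorem}\label{thm:test}{\bf (Minimality test).\ }
A full contractor $P$ of $\succ$ by $\CON$ is minimal if and only if each $xy \in P$ is the only $P$-edge of some $\CON$-detour. Such a detour can be chosen with at most three edges.
\end{theorem}

\begin{proof}
For $xy \in P$, let
\[
B = \{uv \mid u \succeq_P x \,\wedge\, y \succeq_P v\},
\]
so that $xy \in B \subseteq {\succ}$. Since $\succeq_P$ is transitive, a detour of the required kind exists exactly when $B$ contains some $uv \in \CON$. In that case $u \succeq x \succ y \succeq v$ is one with at most three edges.

\leftsideproof If a full contractor $P' \subseteq P$ omits $xy$, then by transitivity of $\succeq_{P'}$ it omits all of $B$. That is impossible when $B$ meets $\CON$.

\rightsideproof The relation $\succeq_{P-B}$ is the union of $\succeq_P$ and $B$. It is transitive, because composing a $B$-edge on either side with a $B$-edge or a $\succeq_P$-edge gives a $B$-edge. Since $P$ is minimal, its proper subset $P - B$ cannot contain $\CON$. Hence $B$ meets $\CON$. \qed
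\end{proof}

\section{Correctness of the stratified construction}\label{sec:main}

In this section, we prove the main theorem. The rule from the introduction is the following condition on a set $P \subseteq {\succ}$:
\begin{equation}\label{eq:fix}
P = \{xy \mid \exists v\,.\ xv \in \CON \,\wedge\, x \succ y \,\wedge\, y \succeq_P v\}.
\end{equation}
A node $v$ as in \eqref{eq:fix} is called a \emph{witness} for $xy$. Note that $\succeq_P$ is not assumed to be transitive here.

\begin{lemma}\label{lem:descent}
If $\CON$ is well-founded, then every solution $P$ of \eqref{eq:fix} is a minimal full contractor of $\succ$ by $\CON$.
\end{lemma}

\begin{proof}
Every $xy \in \CON$ has the witness $y$, so $\CON \subseteq P$.

If $\succeq_P$ is not transitive, there is a \emph{violation}: a triple $x \succ y \succ z$ with $xy, yz \notin P$ and $xz \in P$. Let $v$ be a witness for $xz$, so $xv \in \CON$ and $z \succeq_P v$ (Figure \ref{pic:shift}). Then $yv \in P$, for otherwise $v$ would be a witness for $xy$. In particular $v \neq z$. Thus $y \succ z \succ v$ is again a violation, and $v \in K$. Repeating this step gives an infinite path in $K$, a contradiction. So $P$ is a full contractor.

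If a full contractor $P' \subseteq P$ omitted an edge $xy \in P$ with witness $v$, we would have $x \succeq_{P'} y \succeq_{P'} v$. Then $xv \notin P'$, although $xv \in \CON$. So $P$ is minimal. \qed
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[cir/.style={draw,rounded corners,inner sep=3pt}]
\node[cir] (x) at (0,0) {$x$};
\node[cir] (y) at (1.6,0) {$y$};
\node[cir] (z) at (3.2,0) {$z$};
\node[cir] (v) at (4.8,0) {$v$};
\draw[->] (x) to (y);
\draw[->] (y) to (z);
\draw[->] (z) to (v);
\draw[->,dashed,bend left=30] (x) to (z);
\draw[->,dashed,bend right=30] (y) to (v);
\draw[->,dashed,bend left=50] (x) to node[above] {\scriptsize $\CON$} (v);
\end{tikzpicture}
\caption{The violation $(x,y,z)$ yields the violation $(y,z,v)$. The dashed edges are in $P$.}
\label{pic:shift}
\end{figure}

\begin{theorem}\label{thm:main}{\bf (Stratified construction).\ }
Let $\CON$ be a stratifiable base contractor of a preference relation $\succ$. Put $P_{-1} = \emptyset$ and, for $i \geq 0$,
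\begin{align*}
E_i &= \{xy \mid \exists v \in L_i\,.\ xv \in \CON \,\wedge\, x \succ y \succeq v \,\wedge\, yv \notin P_{i-1} \cup \CON\},\\
P_i &= E_0 \cup \cdots \cup E_i .
\end{align*}
Then $P = \bigcup_{i \geq 0} E_i$ is a minimal full contractor of $\succ$ by $\CON$.
\end{theorem}

Intuitively, the strata only supply an order in which \eqref{eq:fix} can be evaluated.

\begin{proofmain}
Taking $y = v$ in the definition of $E_i$ shows that $\CON \subseteq P$. Let $v \in L_i$. If $yv \in E_j - \CON$, then there is $w \in L_j$ with $yw \in \CON$ and $v \succeq w$. Here $w \neq v$, so $j < i$. Therefore
\begin{equation}\label{eq:stable}
yv \in P_{i-1} \cup \CON \iff yv \in P \qquad (v \in L_i).
\end{equation}
Substituting \eqref{eq:stable} into the definition of $E_i$ and taking the union over $i$ gives \eqref{eq:fix}. Now apply Lemma \ref{lem:descent}. \qed
\end{proofmain}

This completes the proof of the main theorem. We next look at the role of its hypothesis. A full contractor $P$ is called \emph{prefix} \cite{MC09} if every $xy \in P$ is the first edge, and the only $P$-edge, of some $\CON$-detour. For stratifiable $\CON$, there is exactly one prefix full contractor \cite[Proposition 1]{MC09}. Equation \eqref{eq:fix} gives this without any strata.

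\begin{proposition}\label{prop:wf}
If $\CON$ is well-founded, then \eqref{eq:fix} has exactly one solution. It is a minimal full contractor, and it is the only prefix full contractor of $\succ$ by $\CON$.
\end{proposition}

\begin{proof}
By \eqref{eq:fix}, whether a $\succ$-edge $xy$ is in $P$ depends only on which $\succ$-edges $yv$ with $v \in K$ are in $P$. An infinite chain $xy, yv_1, v_1v_2, \ldots$ of such dependencies would give an infinite path in $K$. Hence \eqref{eq:fix} is a definition by well-founded recursion and has a unique solution. This solution is a minimal full contractor by Lemma \ref{lem:descent}, and the witnesses show that it is prefix.

Conversely, let $P$ be a prefix full contractor. By transitivity of $\succeq_P$, the last node of the detour for $xy \in P$ is a witness for $xy$. An edge $xy \notin P$ has no witness $v$, because $x \succeq_P y \succeq_P v$ implies $xv \notin \CON$. So $P$ satisfies \eqref{eq:fix}. \qed
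\end{proof}

The next example shows that well-foundedness is strictly weaker than stratifiability, and that it cannot be dropped from Lemma \ref{lem:descent}.

\begin{example}
Let $\succ$ be the order $>$ on the ordinals up to $\omega + 1$. Let $\CON$ consist of $(\omega+1, \omega)$ and all $(n+2, n)$ with $n < \omega$. It is well-founded, but $\omega$ lies in no $L_i$.

Now let $\succ$ be the order $<$ on the integers, and let $\CON$ consist of all $(n, n+3)$. The set $P$ of all pairs $(n, n+2)$ and $(n, n+3)$ satisfies \eqref{eq:fix}. However, $(0,1,2)$ is a violation.
\end{example}

\section{Checking finite stratifiability}

The construction in Theorem \ref{thm:main} has finitely many stages when $\CON$ is finitely stratifiable. Here we show how to test this property for relations given by formulas.

Let $\U$ consist of all tuples over a fixed finite set of attributes. Each attribute ranges either over the rationals (a \emph{$Q$-attribute}) or over an infinite set of uninterpreted constants (a \emph{$C$-attribute}). An \emph{ERO-formula} $F(x,y)$ is a Boolean combination of atoms $x.A \mathrel{\theta} y.A$, $x.A \mathrel{\theta} c$, and $y.A \mathrel{\theta} c$, where $c$ is a constant. The comparison $\theta$ is $=$ or $\neq$, and for $Q$-attributes it may also be $<$, $>$, $\leq$, or $\geq$. These formulas admit quantifier elimination, denoted by $QE$.

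\begin{theorem}\label{thm:finite}{\bf (Bounded path test).\ }
Let an SPO $R$ be represented by an ERO-formula $F$. Whether the $R$-paths have bounded length can be decided by one evaluation of $QE$ on a formula of size linear in $|F|$. If they do not, then there is an infinite $R$-path.
\end{theorem}

\begin{proof}
Consider the $s$ pairs $(A,c)$ such that $F$ compares the attribute $A$ with the constant $c$. Let $x \sim y$ be the conjunction, over these pairs, of $(x.A = c \leftrightarrow y.A = c)$ and, for $Q$-attributes, also of $(x.A < c \leftrightarrow y.A < c)$. This is an equivalence relation with at most $3^s$ classes. We apply $QE$ to the sentence
\[
\exists x, y\,.\ F(x,y) \wedge x \sim y ,
\]
whose size is linear in $|F|$.

If it is false, then by transitivity of $R$ the nodes of any $R$-path lie in different classes. So all $R$-paths have length less than $3^s$.

If it is true, take such $x$ and $y$, and define tuples $t_0, t_1, \ldots$ as follows. For a $Q$-attribute, let $t_n.A = y.A + 2^{-n}(x.A - y.A)$. For a $C$-attribute, let $t_n.A$ alternate between $x.A$ and $y.A$. Every value $t_n.A$ equals or lies between $x.A$ and $y.A$, so $t_n \sim x \sim y$. Moreover, $t_n.A$ compares with $t_{n+1}.A$ as $x.A$ does with $y.A$. Hence each atom of $F$ has the same truth value at $(t_n, t_{n+1})$ as at $(x,y)$, and $t_0, t_1, \ldots$ form an infinite $R$-path. \qed
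\end{proof}

If $\succ$ and $\CON$ are represented by ERO-formulas, then so is $R = {\succ} \cap (K \times K)$, by quantifier elimination. For this $R$, Theorem \ref{thm:finite} tests whether $\CON$ is finitely stratifiable. It also shows that, in this setting, the well-founded, stratifiable, and finitely stratifiable base contractors are the same.

\section{Related work}\label{sec:related}

\subsection{Relationships with the original proofs}

Mindolin and Chomicki introduced minimal contraction of preference relations in \cite{MC08} and developed it in \cite{MC09}. Our comparisons refer to the arXiv version of the latter. We know of no proof of Theorem \ref{thm:main} other than theirs.

That proof shows by induction that each $({\succ} - P_n)$ is transitive. At stage $n+1$, an edge can be missing for different reasons, and the inductive step has to tell them apart. In the notation of Figure \ref{pic:shift}, it treats separately the cases $z = v$, $yv \in \CON$, and $yv \in P_n$. A further argument handles the union of the stages. Finally, minimality is derived from the easy direction of Theorem \ref{thm:test} and the observation that later stages do not remove an edge $yv$ on which an earlier stage relied.

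Our proof owes two things to theirs. That last observation is essentially \eqref{eq:stable}, and passing from an edge to its witness underlies both their induction and their notion of a prefix contractor. The new point is that \eqref{eq:stable} can be used first, to eliminate the stages, and that the resulting equation forces transitivity for any well-founded $\CON$. The three cases, the transitivity of the intermediate relations, and the limit argument are then unnecessary. A single descent step replaces them.

Theorem \ref{thm:test} is proved in \cite{MC09} through an inductively defined \emph{outer edge set} and a lemma on its properties. Our set $B$ takes its place. It is the classical way of adding one pair to a partial order, which goes back to Szpilrajn \cite{Szp30}. Theorem \ref{thm:finite} is proved in an appendix of \cite{MC09} for formulas in disjunctive normal form. That proof uses a Ramsey-type reduction to one disjunct, a reduction to one attribute, and a case analysis of the constraints on that attribute. We use the pigeonhole principle instead. Classifying tuples by their position relative to the constants of a formula is a standard technique in constraint databases \cite{KKR95}.

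\subsection{Relationships with kernels of directed graphs}

A \emph{kernel} of a directed graph is a set $N$ of nodes such that a node is outside $N$ exactly when it has an arc into $N$. Take the pairs of $\succeq$ as nodes, with an arc from $xy$ to $yv$ whenever $x \succ y$ and $xv \in \CON$. Then \eqref{eq:fix} says that $\succeq_P$ is a kernel. The recursion in Proposition \ref{prop:wf} is thus an instance of the theorem of von Neumann and Morgenstern \cite{vNM44} that a graph without infinite walks has a unique kernel. That theorem does not address transitivity, and it is not used for Theorem \ref{thm:main}.

\subsection{Other related work}

Minimal full contractors are the complements in $\succ$ of the maximal transitive subsets of $({\succ} - \CON)$. So one always exists, by Zorn's lemma. For a finite relation with $n$ nodes and $m$ edges, Chakraborty, Ghosh, Jha, and Roy \cite{CGJR18} find a maximal transitive subset in time $O(n^2 + nm)$. Neither result gives Theorem \ref{thm:main}, which concerns one explicitly defined contractor of a possibly infinite relation. Alechina, Liu, and Logan \cite{ALL18} treat preference sets as theories, and study postulates for minimal contraction and its complexity.

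\section{Conclusions and future work}

We have shown that the stratified construction solves equation \eqref{eq:fix}, and that for well-founded base contractors this equation alone implies transitivity and minimality. For relations given by ERO-formulas, well-foundedness adds no new instances. Computing contractions of such relations beyond the finitely stratifiable case, a direction proposed in \cite{MC09}, therefore needs a further idea.

\begin{thebibliography}{9}

\bibitem{ALL18}
N.~Alechina, F.~Liu, and B.~Logan.
Efficient minimal preference change.
\emph{Journal of Logic and Computation}, 28(8):1715--1733, 2018.

\bibitem{CGJR18}
S.~Chakraborty, S.~Ghosh, N.~Jha, and S.~Roy.
Maximal and maximum transitive relation contained in a given binary relation.
arXiv:1805.08953, 2018. Preliminary version in \emph{COCOON 2015}.

\bibitem{Cho03}
J.~Chomicki.
Preference formulas in relational queries.
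\emph{ACM Transactions on Database Systems}, 28(4):427--466, 2003.

\bibitem{KKR95}
P.~C. Kanellakis, G.~M. Kuper, and P.~Z. Revesz.
Constraint query languages.
\emph{Journal of Computer and System Sciences}, 51(1):26--52, 1995.

\bibitem{MC08}
D.~Mindolin and J.~Chomicki.
Minimal contraction of preference relations.
In \emph{Proceedings of AAAI}, 2008.

\bibitem{MC09}
D.~Mindolin and J.~Chomicki.
Contracting preference relations for database applications.
arXiv:0903.1878, 2009. Journal version in \emph{Artificial Intelligence}, 175:1092--1121, 2011.

\bibitem{Szp30}
E.~Szpilrajn.
Sur l'extension de l'ordre partiel.
\emph{Fundamenta Mathematicae}, 16:386--389, 1930.

\bibitem{vNM44}
J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}.
Princeton University Press, 1944.

\end{thebibliography}

\end{document}
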